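# On Allocating Any Number of Servers to n Sites

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identical, indivisible servers move among the $n$ sites of a metric space. Each request charges every site an amount that depends on the number of servers there, and may then add, remove or relocate servers. We prove that if all charges are nonincreasing in the number of servers, then a deterministic algorithm with $n$ counters is $(19n-18)$-competitive, on every metric space and for any number of servers. No convexity is assumed, and the order is optimal on every space once there are $n-1$ servers. The bound also holds for a divisible resource, where it closes the gap between $\Omega(n)$ and $O(n^2)$ left by Bansal and Coester.

If instead all charges are convex, we show that the *work function algorithm* is $(4n-1)$-competitive. In two cases it attains the exact optimum: $2n-1$ for convex nonincreasing charges when no servers are added, removed or relocated, and $2n-3$ for the $k$-taxi problem, in the worst case over $k$ and over $n$-point spaces.

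## 1 Introduction

Let $\mathcal M$ be a metric space with $n\ge2$ points, called *sites*, with distance $d$ and diameter $\Delta$. A *configuration* is a multiset of sites. We write it as a vector $X$, where $X_j$ is the number of servers at site $j$. The unit vector of site $j$ is $e_j$, and $\mathbf 1$ is the all-ones vector.

For configurations of equal size, $D(X,Y)$ is the cost of a minimum matching between them. By the triangle inequality, some minimum matching leaves all common points in place, so $D(X,Y)$ depends only on $Y-X$. Moreover, $D(X,Y)$ is at most the total length of any list of single-server transfers whose net effect is $Y-X$.

The servers start at a configuration $A_0$ of size $k$. A *request* $(f,v)$ consists of a function $f_j:\mathbb Z_{\ge0}\to[0,\infty]$ for every site $j$, and a *displacement* $v\in\mathbb Z^{\mathcal M}$. An algorithm at configuration $A$ sees the request, moves to a configuration $A'$ of the same size, and pays

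$$D(A,A')+f(A'),\qquad\text{where } f(X)=\sum_j f_j(X_j).$$

The two terms are its *movement cost* and its *service cost*. Its configuration then becomes $A'+v$ at no charge. We require that $f_j(x)=\infty$ whenever $x+v_j<0$, and that some configuration of the current size has finite service cost. We also put $f_j(x)=\infty$ for $x<0$.

A request is

- *monotone* if every $f_j$ is nonincreasing;
- *convex* if $f_j(x')+f_j(y')\le f_j(x)+f_j(y)$ for every $j$, whenever $x',y'$ lie between $x$ and $y$ and $x'+y'=x+y$;
- *hard* if every $f_j$ takes only the values $0$ and $\infty$.

Let opt be the least cost of serving a request sequence off-line. An on-line algorithm is *$c$-competitive* if its cost is at most $c\cdot\mathrm{opt}+C$, where $C$ does not depend on the sequence. It is *strictly* $c$-competitive if $C=0$. All our algorithms are deterministic.

Several well-studied problems have this form, with requests that are both monotone and convex.

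- In the *$k$-server problem* [21], a request at $r$ sets $f_r(0)=\infty$. All other charges and the displacement are zero.
- In the *$k$-taxi problem* [13, 9], a ride from $r$ to $s$ has the same $f$ and has $v=e_s-e_r$. Only travel without a passenger is paid for.
- A *metrical task system* [4] on $\mathcal M$ uses $n-1$ servers. Its state is the empty site, and $f_j(0)$ is the cost of the task in state $j$.

Monotone requests that are not convex are equally natural. An example is a job that incurs a fixed penalty unless it receives ten machines.

Koutsoupias and Papadimitriou [20] proved that the work function algorithm is $(2k-1)$-competitive for the $k$-server problem. Coester, Koutsoupias and Zbysiński [10] recently lowered this to the optimal $k$. These bounds do not depend on the number of sites. Once requests can ask for several servers, or carry servers away, the opposite regime also matters: a fleet may have thousands of vehicles and twenty stations. Treating every configuration as a state of a task system gives a ratio of order $\binom{n+k-1}{k}$, and does not account for displacements.

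**Question 1** *Is there a deterministic algorithm whose competitive ratio is $O(n)$, however many servers there are?*

For the $k$-taxi problem, the deterministic ratio on general spaces is at least $2^k-1$ [9] and at most $81^{k-1}$ [8]. On $n$ points there are randomized algorithms with ratio $O(n^2\log^2k\log n)$ [5], and with ratio polylogarithmic in $n$, $k$ and the aspect ratio [14]. We know of no earlier deterministic bound for general spaces that is polynomial in $n$.

Allocation problems with monotone charges were first studied as a step toward randomized $k$-server algorithms [11, 2]. Bansal and Coester [3] formulated the problem on general metric spaces, for a divisible resource and without displacements. For charges that need not be convex, they proved a deterministic lower bound of $\Omega(n)$ on every space and a matching upper bound on trees. On general spaces they obtained $O(n^2)$ deterministically and $O(n\log n)$ with randomization.

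The closest positive evidence comes from on-line transportation, where requests are assigned permanently to $m$ sites of fixed capacity. Harada and Itoh [15] found the first $O(m)$-competitive algorithm. Arndt, Moseley, Pruhs and Uetz [1] proved, with a potential function, that the work function algorithm attains the optimal ratio $2m-1$.

We answer Question 1 affirmatively for sequences of monotone requests and for sequences of convex requests, with arbitrary displacements in both cases. Our main result (Theorem 3) is a strictly $(19n-18)$-competitive algorithm for monotone requests. Apart from its configuration and a fixed description of the space, it stores one number per site.

For convex requests we analyze the work function algorithm and obtain sharper constants (Theorem 1), three of which are optimal (Theorem 4). We also extend the bound of [20] to requests for batches of servers, with a ratio that depends on neither $n$ nor $k$ (Theorem 2). None of this improves the ratio of the $k$-server problem itself. For monotone requests in general, we determine the ratio only up to a constant factor.

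The convex case follows the plan of [20]: quasiconvexity, duality, and a potential. That paper defines quasiconvexity by a bijection along which any set of servers may be exchanged, although its duality lemma needs only a single exchange. We use the full definition, because one request may concern many servers. Our potential is made of the terms of their potential, with the centers held fixed.

Without convexity, quasiconvexity fails and we need a different algorithm. Its tours of a spanning tree at geometric scales go back to the traversal algorithm of [4]; see also [15, 1]. Its counters resemble rotor-routers [16], and Lemma 8 is a least action principle of the kind used for sandpiles [12]. The new step is an exact linear formula for counter values that reproduce any off-line configuration (Lemmata 6 and 7).

## 2 The Work Function Algorithm

Throughout, $u$ denotes a function from the configurations of some fixed size to $[0,\infty]$ that is not identically infinite. Its *closure* is

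$$\overline u(X)=\min_Y\{u(Y)+D(Y,X)\}.$$

The closure is finite and satisfies $\overline u(X)\le\overline u(Y)+D(X,Y)$.

**Definition 1 (Work function)** *The work function $w(X)$ is the least cost of serving the requests seen so far and then moving to $X$.*

The initial work function is the closure of the function that is $0$ at $A_0$ and $\infty$ elsewhere. The next fact is immediate from the definitions.

**Fact 1** *After a request $(f,v)$, the work function $w$ is replaced by the closure $w^+$ of the function $X\mapsto(w+f)(X-v)$. The value of this function is taken to be $\infty$ if $X-v$ has a negative entry.*

**Definition 2 (Work function algorithm)** *At configuration $A$ with work function $w$, the algorithm serves $(f,v)$ at a configuration $A'$ that minimizes $w(A')+f(A')+D(A',A)$.*

Write $w'=\overline{w+f}$. As in [7, 20], the *extended cost* of the request is

$$\max_X\{w'(X)-w(X)\}.$$

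Let $E$ be the sum of the extended costs of all requests.

**Fact 2** *The work function algorithm has movement cost at most $E-\mathrm{opt}$ and service cost at most $E$. If all requests are hard, its service cost is zero.*

**Proof.** The choice of $A'$ gives

$$w'(A)=w(A')+f(A')+D(A',A).\tag{1}$$

Since $w^+(A'+v)\le w(A')+f(A')$, we have

$$D(A,A')\le[w'(A)-w(A)]+w(A)-w^+(A'+v).$$

Sum this over all requests. The last two terms telescope, from an initial value of zero to a final value of at least opt. This bounds the movement cost.

Next, (1) and $w'(A)\le w'(A')+D(A',A)$ give $f(A')\le w'(A')-w(A')$. This bounds the service cost. For a hard request $f(A')$ is finite, and therefore zero. □

## 3 Quasiconvexity and Duality

A *pairing* of two configurations $A,B$ of equal size is a list of pairs $(a_i,b_i)$ in which the $a_i$ enumerate $A$ and the $b_i$ enumerate $B$. For a set $I$ of indices, let $A^I$ and $B^I$ be the configurations obtained by interchanging $a_i$ and $b_i$ for all $i\in I$. The following definition is that of [20], with infinite values allowed.

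**Definition 3** *A pairing of $A,B$ is good for $u$ if*

$$u(A^I)+u(B^I)\le u(A)+u(B)\quad\text{for all } I.$$

*The function $u$ is quasiconvex if every two configurations have a good pairing.*

A pair is *trivial* if its two entries are equal. A pairing is *reduced* if no site is both the first entry of a nontrivial pair and the second entry of a nontrivial pair. The nontrivial pairs of a reduced pairing match the positive part of $A-B$ with the positive part of $B-A$. The next lemma is Lemma 1 of [20]; we include a proof in our notation.

**Lemma 1** *If $A,B$ have a good pairing, they have a reduced good pairing.*

**Proof.** Suppose that a good pairing contains nontrivial pairs $(a,x)$ and $(x,b)$. Replace them by $(a,b)$ and $(x,x)$. Interchanging $(a,b)$ has the same effect on the two multisets as interchanging both old pairs, and interchanging $(x,x)$ has no effect. So the new pairing is good. It has more trivial pairs, so repeating this step ends in a reduced pairing. □

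**Lemma 2 (Quasiconvexity Lemma)** *If $u$ is quasiconvex, then so are*

*(a) $X\mapsto u(X)+g(X_r)$, for any site $r$ and convex $g\ge0$;*

*(b) $X\mapsto u(X-v)$, provided that $Y+v\ge0$ whenever $u(Y)<\infty$;*

*(c) the closure $\overline u$.*

*Consequently, if all requests are convex, all work functions are quasiconvex.*

**Proof.** In each case we need only consider configurations $A,B$ at which the new function is finite.

(a) Take a reduced good pairing for $u$. The site $r$ occurs on at most one side of the nontrivial pairs. Hence $A^I_r$ and $B^I_r$ lie between $A_r$ and $B_r$, and their sum is $A_r+B_r$. By convexity of $g$, the pairing remains good.

(b) Take a reduced good pairing of $A-v$ and $B-v$. Its nontrivial pairs match the positive parts of $A-B$ and $B-A$, so they extend by trivial pairs to a pairing of $A$ and $B$. Interchanging a set $I$ of the nontrivial pairs produces $(A-v)^I+v$ and $(B-v)^I+v$. The required inequality is therefore the one for $u$.

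(c) Choose $U,V$ with $\overline u(A)=u(U)+D(U,A)$ and $\overline u(B)=u(V)+D(V,B)$. Take a good pairing $(x_i,y_i)$ of $U,V$. Enumerate $A$ and $B$ so that $x_i\mapsto a_i$ and $y_i\mapsto b_i$ are minimum matchings. For every $I$, the same matching edges show that

$$D(U^I,A^I)+D(V^I,B^I)\le D(U,A)+D(V,B).$$

Adding $u(U^I)+u(V^I)\le u(U)+u(V)$ shows that the pairing $(a_i,b_i)$ is good for $\overline u$.

A function that is finite at only one configuration is quasiconvex. The last assertion now follows from Fact 1 by induction. □

**Definition 4** *A price vector is a function $p:\mathcal M\to\mathbb R$ with $|p_x-p_y|\le d(x,y)$ for all $x,y$. For such $p$, let*

$$\mu_p(u)=\min_X\{u(X)-p\cdot X\}.$$

We use only the price vectors $d_r=d(r,\cdot)$ and $-d_r$. Since $|p\cdot X-p\cdot Y|\le D(X,Y)$, we have:

**Fact 3** *For every price vector $p$, $\mu_p(\overline u)=\mu_p(u)$.*

**Lemma 3 (Duality Lemma)** *Let $u$ be quasiconvex, let $g\ge0$, and suppose that $u'(X)=u(X)+g(X_r)$ is not identically infinite. Assume either that $g$ is nonincreasing and $p=d_r$, or that $g$ is nondecreasing and $p=-d_r$. Then for every configuration $A$,*

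$$\overline{u'}(A)-\overline u(A)\le\mu_p(u')-\mu_p(u).$$

**Proof.** Choose $U$ and $B$ with

$$\overline u(A)=u(U)+D(U,A),\qquad \mu_p(u')=u(B)+g(B_r)-p\cdot B.$$

Take a reduced good pairing of $U,B$. We select a set $I$ of its pairs.

- If $g(U_r)\le g(B_r)$, let $I$ be empty.
- Otherwise, if $g$ is nonincreasing, then $U_r<B_r$. Let $I$ consist of the $B_r-U_r$ nontrivial pairs of the form $(x,r)$.
- Otherwise $g$ is nondecreasing and $U_r>B_r$. Let $I$ consist of the $U_r-B_r$ nontrivial pairs of the form $(r,x)$.

In the last two cases $U^I_r=B_r$. Let $\delta$ be the sum of $d(r,x)$ over the selected pairs. In all three cases,

$$g(U^I_r)\le g(B_r),\qquad D(U^I,A)\le D(U,A)+\delta,\qquad p\cdot B^I=p\cdot B+\delta.$$

Therefore

$$\begin{aligned}
\overline{u'}(A)+\mu_p(u)&\le u(U^I)+g(U^I_r)+D(U^I,A)+u(B^I)-p\cdot B^I\\
&\le u(U)+D(U,A)+u(B)+g(B_r)-p\cdot B\\
&=\overline u(A)+\mu_p(u').\qquad\square
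\end{aligned}$$

## 4 A Potential for Convex Requests

Let $N$ be $A_0$ plus the sum of all displacements so far. This vector may have negative entries. If an algorithm is at configuration $Y$, then $Y-N$ is the net effect of the moves that it has paid for. For a price vector $p$, define

$$\Phi_p=\mu_p(w)+p\cdot N.$$

Call a site $j$ *active* if $f_j$ is not identically zero on $\mathbb Z_{\ge0}$ in some request. Let $Q$ be the set of active sites. The algorithm does not need to know $Q$.

**Lemma 4** *Suppose that all requests are convex. Then, with the potentials evaluated at the end of the sequence,*

$$E\le\sum_{j\in Q}(\Phi_{d_j}+\Phi_{-d_j}).$$

*If all requests are also monotone, then $E\le\sum_{j\in\mathcal M}\Phi_{d_j}$.*

**Proof.** By Fact 3, each $\Phi_p$ is initially zero. By Facts 1 and 3, $\mu_p(w^+)=\mu_p(w+f)-p\cdot v$. So a request increases $\Phi_p$ by exactly

$$\mu_p(w+f)-\mu_p(w)\ge0.$$

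Fix a request. Let $m$ minimize $f_j$ over the integers from zero to the current number of servers. On this range, $f_j$ is the sum of two nonnegative convex pieces: the nonincreasing function $f_j(\min\{x,m\})$ and the nondecreasing function $f_j(\max\{x,m\})-f_j(m)$. If the request is monotone, the second piece is zero. If $j\notin Q$, both are zero.

Add the nonzero pieces to $w$ one at a time. By Lemma 2, every intermediate function is quasiconvex. By Lemma 3, a piece at $j$ raises the closure at any configuration by no more than it raises $\mu_{d_j}$ or $\mu_{-d_j}$, according to its type. No piece lowers any $\mu_p$. Since $\overline w=w$, the extended cost is at most the total increase of the potentials named in the lemma. Summing over the requests completes the proof. □

Let $\varphi=\sum_j d_j$, and let $\lambda$ be the least number such that $|\varphi_x-\varphi_y|\le\lambda\,d(x,y)$ for all $x,y$. In $\varphi_x-\varphi_y$ the terms $j=x$ and $j=y$ cancel, so $\lambda\le n-2$. If the isometries of $\mathcal M$ act transitively, then $\lambda=0$.

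**Theorem 1** *Suppose that all requests are convex, and that $q\ge1$ sites are active. For any number of servers, the work function algorithm is*

*(a) strictly $(4q-1)$-competitive, and strictly $(2q-1)$-competitive if all requests are hard;*

*(b) $(2n-1)$-competitive if all requests are monotone and have no displacement;*

*(c) strictly $(n-1+\lambda)$-competitive if all requests are monotone and hard.*

*In particular, it is strictly $(2n-3)$-competitive for the $k$-taxi problem on $n$ points, for every $k$.*

**Proof.** Let $Y$ be the final configuration of an optimal off-line algorithm. Then $w(Y)=\mathrm{opt}$, so

$$\Phi_p\le\mathrm{opt}+p\cdot(N-Y).$$

The linear terms cancel in $\Phi_p+\Phi_{-p}$. Lemma 4 gives $E\le2q\cdot\mathrm{opt}$, and Fact 2 gives (a).

For monotone requests, Lemma 4 gives

$$E\le n\cdot\mathrm{opt}+\varphi\cdot(N-Y).$$

Without displacements $N=A_0$, so the last term is at most the constant $\lambda k\Delta$. Fact 2 gives (b).

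In general, $N-Y$ is the sum of $e_x-e_y$ over all off-line moves of a server from $x$ to $y$. Hence $\varphi\cdot(N-Y)\le\lambda\cdot\mathrm{opt}$, and Fact 2 gives (c). □

If we let the centers of the potential move, as in [20, 19], we obtain a ratio that is also free of $n$. The case $\kappa=k$ of the next theorem contains the bound of [20] for finite spaces.

**Theorem 2** *Let $\kappa$ be a positive integer. Suppose that there are no displacements, and that each request is a hard demand that one site hold at least $m$ of the $k$ servers, where $m\ge k/\kappa$ may vary with the request. Then the work function algorithm is $(2\kappa-1)$-competitive.*

**Proof.** Let $r_1,\dots,r_T$ be the requested sites and $w_0,\dots,w_T$ the work functions. An optimal solution is a flow of value $k$ through $T$ consecutive copies of $\mathcal M$. Multiplied by $\kappa/k$, it becomes a flow of value $\kappa$ that sends at least one unit through $r_t$ in copy $t$. By integrality of minimum-cost flows, there are configurations $U_t$ of size $\kappa$ with

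$$r_t\in U_t,\qquad \sum_{t=2}^T D(U_{t-1},U_t)\le\frac{\kappa}{k}\,\mathrm{opt}.$$

Put $\Psi(U,w)=\sum_{x\in U}\mu_{d_x}(w)$. By Lemma 3, the extended cost of request $t$ is at most $\Psi(U_t,w_t)-\Psi(U_t,w_{t-1})$. Since $|d_x\cdot X-d_y\cdot X|\le k\,d(x,y)$ for configurations $X$ of size $k$, we also have $|\Psi(U,w)-\Psi(U',w)|\le kD(U,U')$. Thus

$$E\le\Psi(U_T,w_T)-\Psi(U_1,w_0)+\kappa\cdot\mathrm{opt}\le2\kappa\cdot\mathrm{opt}+\kappa k\Delta.$$

The theorem follows from Fact 2. □

## 5 Monotone Requests without Convexity

A penalty of $1$ unless site $r$ holds two servers is monotone, but it is not quasiconvex. Two configurations with no server and with two servers at $r$ pay $1$ in total. After one exchange they pay $2$. So Lemma 2 is no longer available.

We replace the work function by a fixed map $F$ from counters to server positions, designed to have three properties. Raising the counter of a site draws servers to that site and to no other. Raising all counters is cheap. Finally, every configuration can be reproduced by counter values that change little when one server moves a short distance.

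For an integer $\ell$, let $G_\ell$ be the graph on $\mathcal M$ that joins sites at distance at most $3^\ell$. A *cluster* is a connected component of some $G_\ell$. Any two clusters are nested or disjoint.

For a cluster $S$ with more than one site, let its *level* $\ell(S)$ be the least $\ell$ for which $S$ is a component of $G_\ell$. Its *children* are the components of $G_{\ell(S)-1}$ inside $S$; there are at least two. Its *period* is

$$\pi(S)=3^{\ell(S)}/6.$$

Distinct nested clusters have distinct levels. From now on, sums over $S$ range over the clusters with more than one site.

Fix a minimum spanning tree of $\mathcal M$. Its edges of length at most $3^\ell$ have the same components as $G_\ell$. It therefore contains a spanning tree $T_S$ of $S$ whose edges have length at most $3^{\ell(S)}$.

We give each cluster a *leader*, working from small clusters to large ones. A single site is its own leader. For a larger cluster $S$, list the children $S_0,\dots,S_{m-1}$ in the order in which a depth-first traversal of $T_S$ first meets their leaders $z_0,\dots,z_{m-1}$. The leader of $S$ is $z_0$.

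The closed tour $z_0,z_1,\dots,z_{m-1},z_0$ is the *ring* of $S$; its indices are taken modulo $m$. Its length $L(S)$ is at most twice the length of $T_S$. Note that the leader of a cluster also leads every smaller cluster that contains it.

**Definition 5** *For $\tau\in\mathbb R^{\mathcal M}$, let*

$$F(\tau)=\sum_S\ \sum_{a=0}^{m-1}\left\lfloor\frac{\tau_{z_a}}{\pi(S)}\right\rfloor(e_{z_a}-e_{z_{a+1}}),$$

*where the inner sum runs over the ring of $S$. A breakpoint of site $j$ is an integer multiple of the period of a ring through $j$.*

In words, whenever the counter of a site reaches a multiple of the period of one of its rings, the site takes a server from the next site on that ring. Every site lies on at least one ring. In the coordinate $F_j$, the floors of $\tau_j$ have positive sign and the floors of all other counters have negative sign. This gives:

**Fact 4** *If $\sigma\le H$ coordinatewise and $(\sigma_j,H_j]$ contains no breakpoint of $j$, then $F_j(\sigma)\ge F_j(H)$.*

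The next lemma says that raising all counters is cheap.

**Lemma 5** $\displaystyle\sum_S L(S)/\pi(S)\le18(n-1)$.

**Proof.** Consider an edge of the spanning tree, of length $\delta$. The clusters $S$ whose trees $T_S$ contain it are nested, and each satisfies $3^{\ell(S)}\ge\delta$. The edge contributes at most $2\delta$ to each $L(S)$. Its contribution to the sum is therefore at most $12(1+\frac13+\frac19+\cdots)=18$. □

We now invert $F$. For a vector $b$ and a set $R$ of sites, write $b(R)=\sum_{j\in R}b_j$. For $j\in S$, let $a(S,j)$ be the index of the child of $S$ that contains $j$. Define a linear map $h$ by

$$h(b)_j=\sum_{S\ni j}\pi(S)\sum_{a=1}^{a(S,j)}b(S_a).$$

**Lemma 6 (Inversion Lemma)** *If $b$ is an integer vector with $b(\mathcal M)=0$, then for every real $c$,*

$$F(h(b)+c\mathbf 1)=b.$$

**Proof.** Fix a cluster $S$ and an index $a\ge1$. We compare $h(b)$ at $z_a$ and at $z_{a-1}$.

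A cluster that strictly contains $S$ contributes equally to both, because they lie in the same child of it. A cluster strictly inside $S$ contributes nothing to either, because if it contains one of them, that site is its leader and lies in its child of index $0$. Hence

$$h(b)_{z_a}-h(b)_{z_{a-1}}=\pi(S)\,b(S_a).$$

Since $b(S_a)$ is an integer, the corresponding floors in Definition 5 differ by exactly $b(S_a)$, whatever the value of $c$. So the ring of $S$ contributes $b(S_a)$ to coordinate $z_a$, for each $a\ge1$. Its contributions sum to zero, so as a vector it contributes

$$\sum_{a=0}^{m-1}b(S_a)\,e_{z_a}-b(S)\,e_{z_0}.$$

Sum over $S$. For every cluster other than $\mathcal M$ and the single sites, its own negative term cancels its positive term in the expression for its parent. The term of $\mathcal M$ vanishes because $b(\mathcal M)=0$. What remains is $\sum_jb_je_j=b$. □

Let $\mathrm{osc}(g)$ denote the largest entry of a vector $g$ minus its smallest entry.

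**Lemma 7** *For all sites $x,y$, we have $\mathrm{osc}(h(e_y-e_x))\le d(x,y)$.*

**Proof.** Assume $x\ne y$. Let $R$ be the smallest cluster that contains both, and let $\ell=\ell(R)$. They lie in different children of $R$, so $d(x,y)>3^{\ell-1}$.

Write $h(e_y-e_x)$ as a sum of one vector for each cluster $S$. This vector is zero if $S$ contains neither site, or contains both in one child. Otherwise, the numbers $b(S_a)$ for $b=e_y-e_x$ include at most one $1$ and at most one $-1$, and the rest are zero. Their partial sums therefore all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. So the vector of $S$ has oscillation at most $\pi(S)$.

The clusters with nonzero vectors are $R$ and at most two clusters of each lower level. Since oscillation is subadditive,

$$\mathrm{osc}(h(e_y-e_x))\le\frac16\Big(3^\ell+2\sum_{i<\ell}3^i\Big)=3^{\ell-1}<d(x,y).\qquad\square$$

**Definition 6 (Counter algorithm)** *The algorithm keeps counters $\tau$, initially zero, and its configuration is $N+F(\tau)$. On a request $(f,v)$ it sets $\sigma=\tau$. Then, as long as some site $j$ satisfies*

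$$\sigma_j<\tau_j+f_j(N_j+F_j(\sigma)),\tag{2}$$

*it raises $\sigma_j$ to the right-hand side of (2) or to the next breakpoint of $j$ above $\sigma_j$, whichever is smaller. When no such site remains, it serves the request at $N+F(\sigma)$, sets $\tau=\sigma$, and adds $v$ to $N$.*

The intermediate vectors $N+F(\sigma)$ are only computed, and may have negative entries. At termination,

$$f_j(N_j+F_j(\sigma))\le\sigma_j-\tau_j<\infty\quad\text{for all } j.\tag{3}$$

The entries of $F(\sigma)$ sum to zero. So the final vector is a configuration of the correct size, with finite service cost.

**Lemma 8 (Comparison Lemma)** *Let the request be monotone. If a vector $H$ satisfies*

$$H_j\ge\tau_j+f_j(N_j+F_j(H))\quad\text{for all } j,\tag{4}$$

*then $\sigma\le H$ throughout the loop. Such a vector exists, and the loop terminates.*

**Proof.** Initially $\sigma=\tau\le H$. Suppose that $\sigma\le H$ and that one step raises $\sigma_j$ to a value above $H_j$. A step never goes beyond the next breakpoint, so $(\sigma_j,H_j]$ contains none. By Fact 4, monotonicity of $f_j$, and (4),

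$$\tau_j+f_j(N_j+F_j(\sigma))\le\tau_j+f_j(N_j+F_j(H))\le H_j.$$

But the step does not raise $\sigma_j$ beyond the left-hand side. This is a contradiction.

For existence, take a configuration $Y$ of the current size with $f(Y)<\infty$. By Lemma 6, the vector $H=h(Y-N)+c\mathbf 1$ satisfies (4) when $c$ is large.

It follows that only finitely many steps end at a breakpoint. During any run of other steps, $F(\sigma)$ is constant, so each site is raised at most once. Hence the loop terminates. □

**Theorem 3** *On every metric space with $n$ sites, and for any number of servers, the counter algorithm is strictly $(19n-18)$-competitive for monotone requests with arbitrary displacements. Moreover, its total service cost at any one site is at most* opt.

**Proof.** Run an optimal off-line algorithm alongside, and let $Y$ be its current configuration. We maintain a vector $H$ with three properties:

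1. $H=h(Y-N)+c\mathbf 1$ for some real $c$.
2. $\tau\le H$.
3. No entry of $H$ exceeds the off-line cost so far.

Initially $H=0$. We process each request in three stages.

*Off-line movement.* For each server that the off-line algorithm moves, say from $x$ to $y$, let $g=h(e_y-e_x)$. Add $g-(\min_jg_j)\mathbf 1$ to $H$. By Lemma 7, all entries of this vector lie in $[0,d(x,y)]$. Since $h$ is linear, all three properties are preserved.

*Service.* The off-line algorithm pays $f(Y)$. Add $f(Y)\mathbf 1$ to $H$. Properties 1 and 3 still hold. By Lemma 6, $N+F(H)=Y$, so

$$H_j\ge\tau_j+f(Y)\ge\tau_j+f_j(N_j+F_j(H))\quad\text{for all } j.$$

By Lemma 8, the new counters are at most $H$. This is property 2.

*Displacement.* This changes neither $Y-N$ nor the counters.

At the end, therefore, $\tau_j\le\mathrm{opt}$ for every $j$. By (3), the total service cost at site $j$ is at most $\tau_j$.

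The counters never decrease. So the algorithm's moves are the net effects of transfers along rings, and the transfer from $z_{a+1}$ to $z_a$ on the ring of $S$ occurs $\lfloor\tau_{z_a}/\pi(S)\rfloor$ times in all. By Lemma 5, the movement cost is at most

$$\mathrm{opt}\cdot\sum_S\frac{L(S)}{\pi(S)}\le18(n-1)\,\mathrm{opt}.$$

Adding the service cost of at most $n\cdot\mathrm{opt}$ gives the theorem. □

In the divisible problem of [3], configurations are nonnegative real vectors, $D$ is the transportation distance, and each $f_j$ is a nonincreasing function of a real variable.

**Corollary 1** *For a divisible resource and monotone requests, there is a deterministic $(19n-18)$-competitive algorithm on every metric space with $n$ sites.*

**Proof.** Extend each $f_j$ by $\infty$ below zero, and by a constant beyond the total amount of resource. Delete the floors from Definition 5. Then Lemma 6 holds for real $b$, by the same proof. Also, $F_j(\sigma)\ge F_j(H)$ whenever $\sigma\le H$ and $\sigma_j=H_j$. Consequently, the set of solutions of (4) is nonempty and closed under coordinatewise minimum.

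Fix $\varepsilon>0$. At request $t$, choose for each site $j$ a solution whose $j$th entry is within $\varepsilon2^{-t}$ of the infimum of that entry. Let $\sigma$ be the minimum of these $n$ solutions, and use it as the new counter vector. It satisfies (3), and $\sigma\le H+\varepsilon2^{-t}\mathbf 1$ for every solution $H$.

Now repeat the proof of Theorem 3. Multiply the vector for each off-line move by the amount moved, and add an extra $\varepsilon2^{-t}\mathbf 1$ to $H$ at request $t$. The total cost is at most $(19n-18)(\mathrm{opt}+\varepsilon)$. □

Theorem 3 of [3] gives a deterministic lower bound of $\Omega(n)$ for this problem on every $n$-point space. Its deterministic ratio is therefore $\Theta(n)$ on every such space.

## 6 Lower Bounds

We use the theorem of Borodin, Linial and Saks [4] that no deterministic algorithm for task systems has ratio below $2n-1$ on any metric space with $n$ states. The star in part (b) below is the standard hard instance for on-line matching [17, 18]. The value $2n-3$ also arises in [5], for a single point that moves among $n$ states which the requests may swap.

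**Theorem 4** *(a) On every space with $n$ sites, and for every $k\ge n-1$, no deterministic algorithm has ratio below $2n-1$ for convex monotone requests without displacements.*

*(b) On the star with a center and $n-1$ leaves at unit distance from it, no deterministic algorithm for the $(n-1)$-taxi problem has ratio below $2n-3$.*

*(c) For every $q\ge1$, there is a space on which no deterministic algorithm has strict ratio below $2q-1$ for hard monotone requests with at most $q$ active sites.*

**Proof.** Take any algorithm with $n-1$ servers that start at distinct sites. We track a *hole* $s$, which is empty in the algorithm's configuration $A$ whenever a request is served. Let $V=\mathbf 1-e_s$. Initially $V=A$.

Suppose that the algorithm has moved and now occupies $s$. Take a minimum matching between $V$ and $A$ that fixes their common points. It matches a server of $A$ at $s$ with the server of $V$ at some site $x\ne s$, and so $A_x=0$. Move the hole to $x$. This lowers $D(V,A)$ by $d(s,x)$.

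The algorithm's own moves raise $D(V,A)$ by at most their cost. Hence the hole travels no farther than the algorithm's movement cost.

(a) Let $k=n-1$. Represent a task with costs $c_j$ by $f_j(0)=c_j$ and $f_j(x)=0$ for $x\ge1$. The hole is then an on-line algorithm for the task system, and it pays no more than the given algorithm. Every off-line solution of the task system gives a server solution of the same cost. The bound follows from [4].

For larger $k$, place the $k-n+1$ extra servers at one site. Translate that site's charges by $k-n+1$, with infinite charge below that number. The extra servers then remain there in every solution of finite cost.

(b) A phase begins with the hole at the center and one off-line taxi on each leaf. The adversary repeatedly requests a ride from the hole to itself, which forces the hole to move. It stops when the hole arrives at the last leaf $y$ that it has not yet visited in this phase.

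If this never happens, some leaf is never requested in the phase. The off-line algorithm moves that leaf's taxi to the center and pays nothing more, while the on-line cost grows without bound.

Otherwise, the hole has traveled at least $1+2(n-2)=2n-3$. The off-line algorithm serves the phase at cost $1$, by moving the taxi at $y$ to the center. The adversary now requests a ride from the center to $y$, and we apply this displacement to $V$ as well, without moving the hole first. The displacement does not change $D(V,A)$. It restores the initial $V$ and the initial off-line configuration, so the phase can be repeated indefinitely.

(c) Use one phase of (b) on a star with $q$ leaves, and omit the final ride. Only the center and at most $q-1$ leaves are active. □

On spaces with $\lambda=0$, such as the vertex sets of unweighted cycles and hypercubes, Theorem 1(c) gives the ratio $n-1$ for the $k$-taxi problem. For $k=n-1$ this is optimal, since it equals the lower bound of $k$ for the $k$-server problem [21].

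Some restriction on the charges is necessary. With two sites and an arbitrary function $f_1$, the problem contains every task system on a path of $k+1$ states. Its ratio is then at least $2k+1$.

It also matters that each charge concerns a single site. Suppose that a request may demand a server somewhere in a given set, as in [6]. On a uniform space with $k=\lfloor n/2\rfloor$, request the set of sites that the algorithm leaves empty. The algorithm pays at least $1$ every time, and each request excludes at most one $k$-element set of sites. So the off-line cost is at most $k$ for every $\binom nk-1$ requests, and the ratio is exponential in $n$.

## 7 Research Directions

For monotone requests and $k\ge n-1$, the optimal ratio lies between $2n-1$ and $19n-18$. We do not know whether it is exactly $2n-1$ when there are no displacements. That would mean that convexity gives a deterministic algorithm no advantage at all.

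The natural class that contains both monotone and convex charges is that of unimodal charges. Neither of our proofs covers it. Quasiconvexity fails, and the counter algorithm has no safe response when a site asks for fewer servers.

Finally, for monotone requests without displacements, is there an $O(k)$-competitive algorithm on every metric space? Together with Theorem 3, it would give the ratio $\Theta(\min\{k,n\})$ for a problem that contains both the $k$-server problem and metrical task systems.
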